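\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\spnewtheorem{thm}{Theorem}{\bfseries}{\itshape}
\spnewtheorem{lem}[thm]{Lemma}{\bfseries}{\itshape}
\spnewtheorem{cor}[thm]{Corollary}{\bfseries}{\itshape}
\spnewtheorem{defn}[thm]{Definition}{\bfseries}{\rmfamily}

\begin{document}

\title{How Many Different Solution Counts Can X3SAT Formulas Have?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Solution Counts of X3SAT Formulas}
\institute{}
\maketitle

\begin{abstract}
An X3SAT formula consists of clauses with at most three literals, and a
solution makes exactly one literal of every clause true. Work on \#X3SAT
asks how quickly the solutions can be counted. We ask which numbers can
come out.

A formula with $n$ variables can have $3^{n/3}$ solutions. We show that
the number of different counts is only $2^{n/2-(1/4+o(1))\,n/\log_2 n}$,
and that the same expression describes the smallest number which is not a
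count. If every variable occurs at most twice, then both quantities are
$\rho^{\,n/2-\Theta(n/\log n)}$, where $\rho$ is the golden ratio. For a
fixed bound $\Delta\geq3$ on the occurrences and large $n$, both are
$2^{(1/2-1/(4\Delta)+O(1/\Delta^2))n}$. We also find the cost of undoing
the contraction rule in the \#X3SAT algorithm of Hoi, Jain and Stephan:
every pair of $L$-bit weights is obtained by contracting
$2L+(2+o(1))L/\log_2L$ unweighted variables, and almost all pairs need
that many.
\end{abstract}

\section{Introduction}

In the problem X3SAT one is given clauses with at most three literals and
looks for an assignment under which each clause has exactly one true
literal. The problem is NP-complete \cite{Sch78}, and its counting
version \#X3SAT has long been a test case for exact algorithms. Let $n$
be the number of variables. Dahll\"of, Jonsson and Beigel \cite{DJB04}
counted the solutions in time $O(1.1487^n)$, and Hoi, Jain and Stephan
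\cite{HJS20} improved this to $O(1.1120^n)$. The subexponential
algorithms for \#$k$-SAT announced in 2026 now give time $2^{o(n)}$; see
Gaspers \cite{Gas26}.

The algorithm of \cite{HJS20} trades variables for numbers. A part of the
formula which meets the rest in a single variable $x$, called a
semi-isolated set, is contracted into two integers, namely its numbers of
solutions for $x=0$ and for $x=1$. These are kept in a cardinality
vector. Variables with three or more occurrences are removed by
branching, so the last phase works on read-twice formulas. This suggests
looking at the trade in the other direction. \emph{Which numbers can $n$
variables produce, and how does the answer depend on how often a variable
may occur?}

We know of no earlier work on this question for X3SAT, but it has been
studied for other counting functions, such as permanents \cite{BN65},
spanning trees \cite{Jai26} and cliques \cite{NPS26}. Chan and Pak
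\cite{CP23} show that every $N$ is the number of domino tilings of a
region of size $O(\log N)$, and the number of models of a monotone 2-CNF
with $O(\log N)$ variables. Formulas with a prescribed number of models
are used to reduce weighted to unweighted counting \cite{CFMV15}.
Chandran, Gajjala and Meel \cite{CGM25} show that
$O(\sqrt{\log N}\log\log N)$ ordinary clauses of unbounded length suffice
for $N$ models, and that $\Omega(\log\log N)$ are sometimes needed. For
X3SAT, the best bound which we can read off from the literature comes
from Brauer's addition chains \cite{Bra39}. Written as a flow network,
such a chain becomes a read-twice formula with $N$ solutions and
$(3+o(1))\log_2N$ variables. So all numbers up to about $1.2599^n$ are
counts. On the other hand, $n/3$ disjoint clauses have
$3^{n/3}\approx1.4422^n$ solutions.

In this paper we show that the correct base is $\sqrt2=1.4142\ldots$ in
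general, and $\sqrt\rho=1.2720\ldots$ for read-twice formulas, where
$\rho=(1+\sqrt5)/2$. These bases govern both the number of different
counts and the smallest missing count. We also obtain the second term of
the exponent, with its constant in the general case and up to a constant
factor in the read-twice case. In terms of size, the number of variables
which suffices for every $L$-bit count, and is necessary for almost all
of them, is
\[
 2L+(1+o(1))\frac{L}{\log_2L}
 \qquad\text{and}\qquad
 \frac{2L}{\log_2\rho}+\Theta\Bigl(\frac{L}{\log L}\Bigr),
\]
respectively. With at most $\Delta\geq3$ occurrences per variable, the
cost of a bit is $2+1/\Delta+O(1/\Delta^2)$ variables. For unrestricted
formulas we extend the result from one number to tables of numbers, which
covers semi-isolated sets.

The general construction uses Lupanov's method of circuit synthesis
\cite{Lup58}. The read-twice construction shares a table of digits, as
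Brauer's does. Its new ingredient is a long Fibonacci chain which is
disturbed at exactly one place. The disturbance changes the count by the
square of a Fibonacci number, and these squares serve as place values.
The lower bounds on size are counting arguments in the tradition of
Shannon \cite{Sha49} and of Erd\H{o}s's bound for addition chains
\cite{Erd60}. Counting all formulas would be useless, as there are
$2^{\Omega(n\log n)}$ of them. We first prove that a connected formula
with nearly the largest possible count consists, up to a small part, of
pendant clauses or, in the read-twice case, of Fibonacci chains.

\section{Preliminaries}

Logarithms have base $2$ unless another base is shown.

\begin{defn}
A \emph{formula} $\varphi$ consists of a finite set of variables and a
list of clauses, each with one, two or three literals. A \emph{solution}
is an assignment under which the literals of each clause add up to $1$.
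The \emph{count} $\#\varphi$ is the number of solutions. The formula is
\emph{read-$\Delta$} if each variable has at most $\Delta$ occurrences;
$\Delta=\infty$ means no restriction. A \emph{singleton} is a variable
with one occurrence.
\end{defn}

\noindent
For example, $(x\vee a\vee b)\wedge(x\vee c\vee d)$ is read-twice, has
four singletons and has count $5$. We allow unused variables and clauses
such as $(x\vee\bar x)$ which mention a variable twice. Our constructions
use neither, so the results do not depend on this convention.

\begin{defn}
Consider the counts of all read-$\Delta$ formulas with at most $n$
variables. Let $A_\Delta(n)$ be the number of different ones, and let
$G_\Delta(n)$ be the least nonnegative integer which is not among them.
\end{defn}

\noindent
Clearly $G_\Delta(n)\leq A_\Delta(n)$. So we bound $G_\Delta$ from below
and $A_\Delta$ from above.

\begin{defn}
The \emph{incidence graph} joins each clause to its variables. A formula
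is \emph{connected} if this graph is connected. It is \emph{basic} if it
is connected and satisfiable, no clause mentions a variable twice, and
the clauses are linearly independent as equations over $\mathbb Q$, where
$\bar x$ stands for $1-x$.
\end{defn}

\noindent
The example above is basic, and so is a single variable without clauses.

\begin{lem}\label{lem:basic}
Every satisfiable read-$\Delta$ formula has the same solutions as a
read-$\Delta$ formula on the same variables whose components are basic.
\end{lem}

\begin{proof}
Replace $(x\vee x\vee y)$ by $(\bar x)\wedge(y)$, replace
$(x\vee\bar x\vee y)$ by $(\bar y)$, replace $(x\vee x\vee\bar x)$ by
$(\bar x)$, and delete $(x\vee\bar x)$. The other clauses with a repeated
variable are unsatisfiable. Then keep a maximal linearly independent set
of clauses. The system is consistent, so these imply the rest. \qed
\end{proof}

\begin{defn}
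To attach a \emph{pendant clause} to a literal $\ell$ is to add a clause
$(\ell\vee u\vee v)$, where $u,v$ are literals of two new singletons.
\end{defn}

\noindent
A pendant clause can be satisfied in two ways if $\ell=0$ and in one way
if $\ell=1$. For example, $p$ pendant clauses at one literal form a
formula with $2p+1$ variables and $2^p+1$ solutions.

\begin{defn}
For $k\geq0$ and $L\geq1$, a \emph{$(k,L)$-table} is a function
$f:\{0,1\}^k\to\{0,\ldots,2^L-1\}$. Its \emph{length} is $H=2^kL$. A
formula \emph{realises} $f$ if it has distinct variables $x_1,\ldots,x_k$
such that each assignment $x$ to them extends to exactly $f(x)$
solutions.
\end{defn}

\noindent
For example, $(x_1\vee u\vee v)$ realises $f(0)=2$, $f(1)=1$. A table
with $k=0$ is just a number.

Finally, let $F_0=0$, $F_1=1$, $F_2=1,\ldots$ be the Fibonacci numbers.
There are $F_{i+2}$ binary strings of length $i$ without adjacent ones.
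For $i\geq1$ we have $F_i\geq\rho^{i-2}$, $F_{i+1}\leq2F_i$ and
$F_{i+2}\leq3F_i$. Catalan's identity gives
\begin{equation}\label{eq:catalan}
 F_{h+j}F_{h-j}=F_h^2+F_j^2
 \qquad\text{if $0\leq j\leq h$ and $h-j$ is odd.}
\end{equation}

\section{Constructions}

\subsection{Unrestricted formulas}

We treat tables from the start, as this takes no extra work. Two gates
are used. In both, the inputs determine the new variables uniquely.

\medskip\noindent
\textbf{Sum gate.} Let $y,y'$ be distinct variables which are never both
$1$. The clause $(y\vee y'\vee\bar w)$ enforces $w=y+y'$. It costs one
new variable.

\medskip\noindent
\textbf{Product gate.} Let $y,y'$ be literals of distinct variables. The
clauses
\[
 (\bar y\vee w\vee a),\qquad(\bar y'\vee w\vee b),\qquad(a\vee b\vee c)
\]
enforce $w=yy'$. Indeed, the first two say that $a=y-w$ and $b=y'-w$, and
the third excludes $a=b=1$. This costs four new variables.

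\begin{lem}\label{lem:table}
Every $(k,L)$-table of length $H$ is realised by a formula with at most
$2L+(1+o(1))H/\log H$ variables, as $H\to\infty$. The formula consists of
$L-1$ pendant clauses and $O(H/\log H)$ other clauses.
\end{lem}

\begin{proof}
The solutions will choose a binary digit of $f(x)$ which equals $1$, and
the pendant clauses will supply its place value.

Let $p=\lceil\log L\rceil$ and take variables $z_0,\ldots,z_{p-1}$, read
as the number $z=\sum_i2^iz_i$. If $L\geq2$, attach $2^i$ pendant clauses
to $\bar z_i$ for each $i\leq p-2$, and attach $L-2^{p-1}$ to $z_{p-1}$.
These are $L-1$ clauses. For $z<L$ they can be satisfied in
$2^{\lambda(z)}$ ways, where $\lambda(z)=(z-2^{p-1})\bmod L$. If $L=1$,
put $z=\lambda(z)=0$. In both cases $\lambda$ permutes
$\{0,\ldots,L-1\}$.

Let $g(x,z)=1$ if $z<L$ and the digit of $f(x)$ with place value
$2^{\lambda(z)}$ is $1$, and let $g(x,z)=0$ otherwise. It remains to add
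clauses which have one solution extending $(x,z)$ if $g(x,z)=1$, and none
otherwise.

Read $(x,z)$ as the number $2^kz+x$. It is less than $2H$, and $g$
vanishes on all numbers which are at least $H$. Assume that $H$ is large
and put
\[
 c=\lceil2\log\log H\rceil,\qquad
 s=\lfloor\log H-3\log\log H\rfloor.
\]
Call the lowest $c$ bits of the number its column and the other bits its
row.
\begin{enumerate}
\item Use product gates to compute an indicator variable for each column
and for each row, adding one bit at a time. This takes
$O(2^c+H/2^c)=O(H/\log^2H)$ variables.
\item Divide the columns into $\lceil2^c/s\rceil$ groups of size at most
$s$. For each nonempty subset of a group, compute the sum of its
indicators. At most one sum gate per subset is needed, so this takes at
most $\lceil2^c/s\rceil2^s=O(H/\log^2H)$ variables.
\item Consider each row, and let $y$ be its indicator. If $g$ vanishes on
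the row, add the clause $(\bar y)$. Otherwise compute the sum $y'$ of the
indicators of those columns where $g$ is $1$ in this row. By Step~2, at
most $2^c/s$ sum gates suffice. Add the clause $(y\vee\bar y'\vee u)$
with a new variable $u$. It enforces $y\leq y'$ and determines $u$.
\end{enumerate}
Exactly one column indicator is $1$, so all sum gates are used correctly.
The clauses can therefore be satisfied if and only if $g(x,z)=1$, and
then in one way. At most $H/2^c+1$ rows need new variables in Step~3, and
they need at most
\[
 (H/2^c+1)(2^c/s+1)=H/s+O(H/\log^2H)
\]
in total. The pendant clauses have $2(L-1)$ singletons, and the lemma
follows. \qed
\end{proof}

\subsection{Formulas with at most $\Delta$ occurrences}

\begin{lem}\label{lem:delta-con}
Let $\Delta\geq3$. Every number below $2^L$ is the count of a
read-$\Delta$ formula with at most
$\bigl(2+\frac1{\Delta-2}\bigr)L+O(L/\log L)$ variables.
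\end{lem}

\begin{proof}
Apply Lemma~\ref{lem:table} with $k=0$. Replace each variable with
$d>\Delta$ occurrences by $\lceil d/(\Delta-2)\rceil$ variables
$y_1,y_2,\ldots$, each of which takes over at most $\Delta-2$ of the
occurrences. Make them equal by the clauses $(\bar y_i\vee y_{i+1})$.
This adds at most $d/(\Delta-2)$ variables. The numbers $d$ add up to at
most $L+O(L/\log L)$. \qed
\end{proof}

\subsection{Read-twice formulas}

With two occurrences, a variable can no longer switch many pendant
clauses on and off. We instead use one long chain, whose count is large
at all times, and make small changes to that count.

\medskip\noindent
\textbf{Chain and taps.} Let $h\geq3$ be odd and let $M=2h-2$. The chain
consists of the clauses $(y_i\vee u_i\vee y_{i+1})$ for $1\leq i<M$. Its
solutions correspond to the strings $y_1\ldots y_M$ without adjacent
ones.

For even $j$ with $0\leq j\leq h-2$, we insert \emph{tap $j$} as follows.
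Let $i=h+j-1$. Replace $y_i$ by $y_i'$ in its left clause and by $y_i''$
in its right clause, and add
\[
 (y_i'\vee\tau_j\vee\bar y_i'').
\]
If $\tau_j=0$, then $y_i'=y_i''$ and the tap has no effect. If
$\tau_j=1$, then $y_i'=0$ and $y_i''=1$. Suppose that $\tau_j=1$ and that
all other tap variables are $0$. Then $y_{i+1}=0$, while
$y_1\ldots y_{i-1}$ and $y_{i+2}\ldots y_M$ are arbitrary strings without
adjacent ones. By \eqref{eq:catalan}, the number of solutions is
\begin{equation}\label{eq:tap}
 F_{i+1}F_{M-i+1}=F_{h+j}F_{h-j}=F_h^2+F_j^2.
\end{equation}
For example, if $h=5$, then tap $0$ gives $25$ solutions and tap $2$
gives $26$. The next lemma provides a formula which selects the tap.

\begin{lem}\label{lem:selector}
Let $c_j$, $j\in J$, be a nonempty family of positive integers, and let
$C$ be the set of its values. There is a read-twice formula with
$O(|J|+\sum_{c\in C}\log(2c))$ variables, among them singletons $\tau_j$,
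such that every solution makes exactly one $\tau_j$ true, and $\tau_j$ is
true in exactly $c_j$ solutions.
\end{lem}

\begin{proof}
We first build an acyclic directed multigraph with one source. For each
$c\in C$, start with a new node which has one edge from the source. For
each binary digit of $c$ after the leading one, add a node with two edges
from the previous node, and with an edge from the source if the digit is
$1$. The last node $v_c$ is reached by exactly $c$ paths from the source.
For each $j$, add a sink with one edge from $v_{c_j}$.

Add a new source with a single edge to the old one. Replace each node
other than the new source and the sinks by a binary tree which merges its
incoming edges, followed by a binary tree which splits into its outgoing
edges. This preserves the numbers of paths, multiplies the size by at
most a constant, and makes all degrees at most three.

Take one variable for each edge, where $\tau_j$ is the edge into the sink
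for $j$. A unit clause makes the edge out of the source true. At an inner
node, conservation of flow reads $a+b=d$ or $a=d$, which is the clause
$(a\vee b\vee\bar d)$ or $(a\vee\bar d)$. The solutions are the integral
flows of value one. As the graph is acyclic, these are the paths from the
source to a sink. \qed
\end{proof}

\begin{lem}\label{lem:two-con}
Every nonnegative integer $N$ is the count of a read-twice formula. For
large $N$, at most $2\log_\rho N+O(\log N/\log\log N)$ variables are
needed.
\end{lem}

\begin{proof}
The first claim follows from Lemma~\ref{lem:selector} and the formula
$(x)\wedge(\bar x)$. Now let $N$ be large and $L=\log N$. Let $h$ be the
largest odd number with $F_h^2\leq N/L^2$, and write
\[
 N=QF_h^2+R,\qquad0\leq R<F_h^2.
\]
Then $L^2-1\leq Q\leq9L^2$. Let $b=2\lfloor(\log L)/8\rfloor$, and let
$J$ consist of those numbers $2,2+b,2+2b,\ldots$ which are at most $h-2$.
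Thus $|J|=O(L/\log L)$.

Expand $R$ greedily in the place values $F_j^2$, $j\in J$. The smallest
place value is $1$. Consecutive ones differ by a factor of at most
$4^b\leq\sqrt L$, and $F_h^2$ is at most $4^{b+1}$ times the largest.
Hence
\[
 R=\sum_{j\in J}c_jF_j^2\qquad\text{with integers }0\leq c_j\leq4\sqrt L.
\]
Put $c_0=Q-\sum_{j\in J}c_j$. The sum is $O(L^{3/2})$, so
$1\leq c_0\leq9L^2$. Since $F_0=0$,
\begin{equation}\label{eq:expansion}
 N=\sum_{j\in J\cup\{0\}}c_j\,(F_h^2+F_j^2).
\end{equation}

Insert tap $j$ for each $j\in J\cup\{0\}$ with $c_j>0$. Add the formula
of Lemma~\ref{lem:selector} for these $c_j$, sharing only the variables
$\tau_j$. The result is read-twice, and its count is $N$ by
\eqref{eq:tap} and \eqref{eq:expansion}. The $c_j$ take $O(\sqrt L)$
different values, so the selector and the taps need $O(L/\log L)$
variables. The chain has fewer than $4h$ variables, and
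$\rho^{2(h-2)}\leq F_h^2\leq N$ gives $4h\leq2\log_\rho N+8$. \qed
\end{proof}

\section{Analysis of Formulas with Many Solutions}

We now bound the number of different counts. Disconnected formulas can
have many more solutions than connected ones, but they add few new
values.

\begin{lem}\label{lem:components}
Fix $\Delta$, $\alpha>0$ and $\kappa\geq0$. Suppose that for all large
$j$, the basic read-$\Delta$ formulas with exactly $j$ variables have at
most $2^{\alpha j-\kappa j/\log j}$ different counts. Then
$\log A_\Delta(n)\leq\alpha n-\kappa n/\log n+O(\sqrt n)$.
\end{lem}

\begin{proof}
Let the assumption hold for $j\geq j_0\geq2$. By Lemma~\ref{lem:basic}, a
nonzero count is a product of counts of basic formulas with at most $n$
variables in total. Those with fewer than $j_0$ variables have counts
below $2^{j_0}$, so their product takes $n^{O(1)}$ values. The sizes
$j_1,j_2,\ldots$ of the others form a partition of a number which is at
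most $n$, and there are $2^{O(\sqrt n)}$ such partitions. For a fixed
partition and large $n$, the logarithm of the number of products is at
most $\sum_ij_i(\alpha-\kappa/\log j_i)\leq n(\alpha-\kappa/\log n)$.
\qed
\end{proof}

\noindent
\textbf{Unfolding.} Let $\varphi$ be basic, with $n$ variables and
$m\geq1$ clauses. Choose a spanning tree of the incidence graph. Let $r$
be the number of edges outside it, that is, the cycle rank. Let
$\sigma=\sum_C(3-|C|)$, where the sum is over the clauses, and put
$\xi=r+\sigma$. Counting edges gives $3m-\sigma=n+m-1+r$, so
\begin{equation}\label{eq:euler}
 n=2m+1-\xi.
\end{equation}
In each of the $r$ occurrences outside the tree, replace the variable by
a new one, called a \emph{copy} of its \emph{original}. Fill up the short
clauses with $\sigma$ new variables, called \emph{pads}. The resulting
formula $T$ has $m$ clauses of length three, and its incidence graph is a
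tree. The solutions of $\varphi$ correspond to those solutions of $T$ in
which the copies equal their originals and the pads are $0$. In
particular $\#\varphi\leq\#T$.

When $T$ is rooted at a variable, each clause
$(\ell\vee\ell_1\vee\ell_2)$ has a parent, say the variable of $\ell$,
and two children. Suppose that the subtree at the $i$-th child has $a_i$
solutions with $\ell_i=1$ and $b_i$ solutions with $\ell_i=0$. For a leaf
this pair is $(1,1)$. For the clause together with both subtrees, the
numbers of solutions with $\ell=1$ and with $\ell=0$ form the pair
\begin{equation}\label{eq:star}
 (a_1,b_1)*(a_2,b_2)=(b_1b_2,\ a_1b_2+b_1a_2).
\end{equation}
The operation $*$ is bilinear and commutative, and it is monotone on
nonnegative vectors.

\subsection{Unrestricted formulas}

Define the \emph{waste} of a basic formula as
$w(\varphi)=n-2\log\#\varphi$. The clauses are independent equations, so
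a solution is determined by a suitable set of $n-m$ variables. Thus
$\#\varphi\leq2^{n-m}$, and \eqref{eq:euler} gives
\begin{equation}\label{eq:waste}
 w(\varphi)\geq2m-n=\xi-1.
\end{equation}
So each cycle wastes a variable. We show next that a formula of small
waste consists mostly of pendant clauses.

\begin{lem}\label{lem:core}
Let $t\geq1$. A basic formula of waste at most $t$ is obtained by
attaching pendant clauses to the literals of a connected formula, its
\emph{core}, which has $O(t)$ variables and clauses and has cycle rank at
most $t+1$.
\end{lem}

\begin{proof}
We may assume $m\geq1$. Root $T$ at a variable of $\varphi$. Call a
clause \emph{terminal} if both children are leaves. Give terminal clauses
the weight $2$ and all others the weight $5/3$.

Consider a variable $x$, a nonempty set of its child clauses, and
everything below these clauses. Let $W$ be the product of the weights in
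this part. We claim that its numbers of solutions with $x=0$ and with
$x=1$ are each at most $W$, and that their sum is at most $\frac32W$. The
first bound also holds for a leaf, with $W=1$. We use induction.

\emph{Case 1: there is one child clause, and it is terminal.} The two
numbers are $1$ and $2$, and $W=2$.

\emph{Case 2: there is one child clause, and it is not terminal.} Let
$W_1,W_2$ be the products for its children, where the first child is not
a leaf. Then $W=\frac53W_1W_2$. The two numbers in \eqref{eq:star} are at
most $W_1W_2$ and $(a_1+b_1)W_2\leq\frac32W_1W_2$, respectively. Their
sum is at most $\frac52W_1W_2=\frac32W$.

\emph{Case 3: there are several child clauses.} Their pairs multiply
coordinatewise. Use both bounds for one factor and the first bound for
the others.

\smallskip
Let $q$ be the number of clauses which are not terminal. The claim gives
$\#\varphi\leq\frac32\,2^m(5/6)^q$. By \eqref{eq:euler} and
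\eqref{eq:waste},
\[
 2q\log\tfrac65\leq w(\varphi)+\xi-1+2\log\tfrac32\leq2t+2.
\]
The children of a terminal clause are singletons of $\varphi$, unless one
of them is a pad, a copy or the original of a copy. There are at most
$2\xi\leq2t+2$ such exceptions. Delete all other terminal clauses from
$\varphi$, together with their children. What remains is connected, has
at most $q+2\xi=O(t)$ clauses, and has cycle rank $r\leq t+1$. \qed
\end{proof}

\begin{lem}\label{lem:few}
Let $t\geq1$. Up to renaming and complementing variables, there are at
most $t^t(2+n/t)^{O(t)}$ basic formulas with at most $n$ variables and
waste at most $t$.
\end{lem}

\begin{proof}
Let $V=O(t)$ be an integer with $V\geq t+1$ which bounds the number of
vertices in the incidence graph of the core. There are at most $4^V$
choices for a spanning tree, taken as a plane tree rooted at a variable.
The parity of the depth tells variables from clauses. The at most $t+1$
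further edges can be chosen in at most
\[
 \sum_{i\leq t+1}\binom{V^2}{i}
 \leq\Bigl(\frac{3V^2}{t+1}\Bigr)^{t+1}\leq t^t\,2^{O(t)}
\]
ways, and the signs in at most $2^{3V}$ ways. It remains to distribute at
most $n$ pendant clauses among at most $2V$ literals. There are at most
$\binom{n+2V}{2V}\leq(2+n/t)^{O(t)}$ ways to do so. \qed
\end{proof}

\begin{lem}\label{lem:gen-upper}
$\log A_\infty(n)\leq n/2-(1/4-o(1))\,n/\log n$.
\end{lem}

\begin{proof}
Fix $0<\varepsilon<1/2$. Consider the basic formulas with $j$ variables,
where $j$ is large, and let $t=(1-\varepsilon)j/(2\log j)$. Those of
waste greater than $t$ have counts below $2^{(j-t)/2}$. By
Lemma~\ref{lem:few}, the others have at most
\[
 2^{t\log j+O(t\log\log j)}\leq2^{(1-\varepsilon/2)j/2}
\]
different counts. So Lemma~\ref{lem:components} applies with $\alpha=1/2$
and $\kappa=(1-2\varepsilon)/4$. \qed
\end{proof}

\subsection{Formulas with at most $\Delta$ occurrences}

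Here the pendant clauses must be spread over many variables. We show that
each of these adds almost $1$ to the waste.

\begin{lem}\label{lem:delta-upper}
There is an absolute constant $K>0$ such that for each fixed
$\Delta\geq3$,
$\log A_\Delta(n)\leq\bigl(\frac12-\frac1{4\Delta+K}\bigr)n+O(\sqrt n)$.
\end{lem}

\begin{proof}
We begin with an observation. In a connected formula with $n'$ variables
and no variable repeated in a clause, an assignment to a nonempty set $B$
of variables extends to at most $2^{(n'-|B|)/2}$ solutions. Indeed, while
some variable is unassigned, there is a clause with both assigned and
unassigned variables. It has either one unassigned variable and at most
one completion, or two unassigned variables and at most two completions.

Let $\varphi$ be basic and read-$\Delta$ with $n$ variables. Apply
Lemma~\ref{lem:core} with $t=\max\{w(\varphi),1\}$. For a variable $x$ of
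the core, let $p_x^+$ and $p_x^-$ be the numbers of pendant clauses
attached to $x$ and $\bar x$, and let $p_x=p_x^++p_x^-$. Put
$B=\{x:p_x\geq3\}$ and $P=\sum_{x\in B}p_x$.

Suppose that $B\neq\emptyset$. Apply the observation to $\varphi$ without
the pendant clauses at $B$, and sum over the assignments to $B$. Since
$2^a+2^b\leq2^{a+b}+1$ for $a,b\geq0$, we get
\[
 \#\varphi\leq2^{(n-2P-|B|)/2}\prod_{x\in B}\bigl(2^{p_x^+}+2^{p_x^-}\bigr)
 \leq2^{(n-|B|)/2}\prod_{x\in B}(1+2^{-p_x}).
\]
Now $2\log(1+y)\leq3y$ for $y\geq0$, and $1-3\cdot2^{-p}\geq p/(p+2)$ for
$p\geq3$. Hence
\[
 w(\varphi)\geq\sum_{x\in B}(1-3\cdot2^{-p_x})\geq\frac{P}{\Delta+2}.
\]
So $P\leq(\Delta+2)t$, and this also holds if $B=\emptyset$.

The core has $O(t)$ variables, and those outside $B$ carry at most two
pendant clauses each. Therefore $n\leq2P+O(t)\leq(2\Delta+K/2)t$ for an
absolute constant $K$. For large $n$ this forces $t=w(\varphi)$, and so
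$\log\#\varphi\leq(\frac12-\frac1{4\Delta+K})n$. Apply
Lemma~\ref{lem:components} with $\kappa=0$. \qed
\end{proof}

\subsection{Read-twice formulas}

Let $\varphi$ be basic and read-twice, with $m\geq1$. The appropriate
notion of waste is now $w_2(\varphi)=n-2\log_\rho\#\varphi$.

The unfolding $T$ is read-twice and has $m+2$ singletons. These are the
$r$ copies, their $r$ originals, the $\sigma$ pads, and the singletons of
$\varphi$, whose number we call $s$. With \eqref{eq:euler} we obtain
\begin{equation}\label{eq:euler2}
 n=2s+3r+\sigma-3.
\end{equation}
Root $T$ at one of its singletons. Then each variable which is not a leaf
has exactly one child clause. We first show that cycles again cause
waste.

\begin{lem}\label{lem:two-cycles}
$w_2(\varphi)\geq\xi/9-6$.
\end{lem}

\begin{proof}
For $a,b\geq0$ let
\[
 \nu(a,b)=\max\{a+b/\rho,\ b+a/\rho\}.
\]
The set where $\nu\leq1$ is the convex hull of $(0,0)$, $(1,0)$, $(0,1)$
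and $U=(1,1)/\rho$. We have $(0,1)*(a,b)=(b,a)$ and $(1,0)*(a,b)=(0,b)$.
Moreover $U*U=(1,2)/\rho^2$, where $\nu$ has the value $1$. By
bilinearity, $\nu(v*v')\leq\nu(v)\nu(v')$ for all nonnegative $v,v'$.
Exchanging the coordinates, which is what a change of sign does, leaves
$\nu$ unchanged.

Fix values for the $r$ originals, give the copies the same values, and
set the pads to $0$. A fixed leaf contributes $(1,0)$ or $(0,1)$, where
$\nu=1$. Each of the at most $s$ other leaves contributes $(1,1)$, where
$\nu=\rho$. So the pair at the root has $\nu\leq\rho^s$, and the sum of
its coordinates is at most $2\rho^s$. Thus
$\#\varphi\leq2^{r+1}\rho^s$. By \eqref{eq:euler2},
\[
 w_2(\varphi)\geq(3-2\log_\rho2)\,r+\sigma-3-2\log_\rho2,
\]
and $2\log_\rho2=2.8808\ldots<3-1/9$. \qed
\end{proof}

\noindent
We next bound the irregularities of the tree. As before, a clause of $T$
is terminal if both children are leaves. It is a \emph{fork} if neither
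child is a leaf, and a \emph{step} otherwise. A child which is not a leaf
\emph{agrees} if it has the same sign in its two clauses. A \emph{twist}
is a step whose non-leaf child does not agree and leads to a clause which
is not a fork.

\begin{lem}\label{lem:two-tree}
If $T$ has $q$ forks and twists in total, then
$\#T\leq2\rho^{m+1}\theta^q$, where $\theta=0.995$.
\end{lem}

\begin{proof}
Write $\tilde v$ for $v$ with its coordinates exchanged. Let
\[
 P_1=(1,2)/\rho^2,\qquad P_2=(2,3)/\rho^3.
\]
Let $D$ be the set of nonnegative vectors which are coordinatewise at
most some convex combination of $P_1,P_2$. Define $E$ in the same way
from $P_1,P_2,\tilde P_1,\tilde P_2$. Then $D\subseteq E=\tilde E$. Since
$\nu(P_1)=\nu(P_2)=1$, the polygon $E$ is described by
\begin{equation}\label{eq:polygon}
 0\leq a,b\leq2/\rho^2,\qquad a+b\leq5/\rho^3,\qquad\nu(a,b)\leq1.
\end{equation}
We claim that
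\begin{equation}\label{eq:inclusions}
 U*E\subseteq D,\qquad U*\tilde D\subseteq\theta D,\qquad
 E*E\subseteq\theta E.
\end{equation}
By bilinearity and monotonicity, it suffices to check the generating
points. The first two inclusions follow from
\begin{align*}
 U*P_1&=P_2, & U*P_2&=\rho^{-2}P_1+\rho^{-1}P_2,\\
 U*\tilde P_1&=(1,3)/\rho^3\leq\theta P_1,\quad &
 U*\tilde P_2&=(2,5)/\rho^4\leq\theta P_1,
\end{align*}
because $\rho^{-2}+\rho^{-1}=1$. For the third there are ten products,
each of the form $(a,b)/\rho^i$. The table lists them. It also compares
the largest values in each row with the limits $2\rho^{i-2}$,
$5\rho^{i-3}$ and $\rho^i$ which come from \eqref{eq:polygon}.
\[
\begin{array}{c|l|c|c|c}
 i&(a,b)&\max\{a,b\}&a+b&\nu(a,b)\\ \hline
 4&(4,4),(2,5),(1,4)&5<5.23&8<8.09&6.48<6.85\\
 5&(6,7),(4,8),(3,8),(2,7)&8<8.47&13<13.09&10.71<11.09\\
 6&(9,12),(6,13),(4,12)&13<13.70&21<21.18&17.57<17.94
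\end{array}
\]
Left sides are rounded up and right sides down. All nine ratios are below
$\theta$, which proves \eqref{eq:inclusions}.

For a clause $C$ with $l$ leaves below it, let $v(C)$ be its pair
\eqref{eq:star} divided by $\rho^l$. Then $v(C)$ is the $*$-product of
two contributions. A leaf contributes $U$. A child leading to a clause
$C'$ contributes $v(C')$ if it agrees, and $\tilde v(C')$ otherwise. Let
$q(C)$ be the number of forks and twists at or below $C$.

By induction, $v(C)\in\theta^{q(C)}E$ if $C$ is a fork, and
$v(C)\in\theta^{q(C)}D$ otherwise. Indeed, a terminal clause has
$v(C)=P_1$. For a fork use the third inclusion in \eqref{eq:inclusions},
for a twist the second, and for any other step the first. The top clause
has $m+1$ leaves below it, and $a+b<2$ on $E$. The lemma follows. \qed
\end{proof}

\begin{lem}\label{lem:two-upper}
$\log A_2(n)\leq\frac12n\log\rho-\Omega(n/\log n)$.
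\end{lem}

\begin{proof}
Let $\varphi$ be basic and read-twice, with $n\geq2$ variables and
$w_2(\varphi)\leq t$, where $t\geq1$. Then $1\leq m\leq n$, and
$\xi=O(t)$ by Lemma~\ref{lem:two-cycles}. Lemma~\ref{lem:two-tree} and
\eqref{eq:euler} give
\[
 2q\log_\rho(1/\theta)\leq w_2(\varphi)+\xi+4,
\]
so $q=O(t)$ as well.

List the clauses of $T$ in preorder. Record for each how many of its
children are leaves and which of the others agree. This is a word of
length $m$ over a fixed alphabet, and it determines $T$ up to renaming
and complementing variables. The number of terminal clauses exceeds the
number of forks by one, and each fork lies directly below at most one
step. So all but at most $3q+1$ letters say ``step with an agreeing
child''. There are $n^{O(t)}$ such words. To recover $\varphi$, it
suffices to name the literals of $T$ which are the pads, the copies and
their originals. This can be done in $n^{O(t)}$ ways. Hence these
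formulas have at most $n^{ct}$ different counts, for an absolute constant
$c$.

For large $n$, take $t=n/(4c\log n)$. The formulas with $w_2\leq t$ have
at most $2^{n/4}$ different counts, and the others have counts below
$\rho^{(n-t)/2}$. Since $\frac14<\frac12\log\rho$,
Lemma~\ref{lem:components} applies with $\alpha=\frac12\log\rho$ and some
$\kappa>0$. \qed
\end{proof}

\noindent
We can now combine the constructions with the analysis.

\begin{thm}\label{thm:main}
Let $X$ stand for either $A$ or $G$. As $n\to\infty$,
\begin{align*}
 \log X_\infty(n)&=\frac n2-\Bigl(\frac14+o(1)\Bigr)\frac n{\log n},\\
 \log X_2(n)&=\frac n2\log\rho-\Theta\Bigl(\frac n{\log n}\Bigr).
\end{align*}
Moreover, there is an absolute constant $K$ such that for each fixed
$\Delta\geq3$,
\[
 \frac12-\frac1{4\Delta-6}-o(1)\leq\frac{\log X_\Delta(n)}n
 \leq\frac12-\frac1{4\Delta+K}+o(1).
\]
\end{thm}

\begin{proof}
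The upper bounds on $A_\Delta$ are Lemmas~\ref{lem:gen-upper},
\ref{lem:two-upper} and~\ref{lem:delta-upper}. For the lower bounds on
$G_\Delta$, fix $\varepsilon>0$ and a large constant $c$. In the three
cases, let $L$ be the integer part of
\[
 \frac n2-\Bigl(\frac14+\varepsilon\Bigr)\frac n{\log n},\qquad
 \frac n2\log\rho-\frac{cn}{\log n},\qquad
 \Bigl(\frac12-\frac1{4\Delta-6}-\varepsilon\Bigr)n.
\]
For large $n$, every number below $2^L$ is the count of a formula of the
required kind with at most $n$ variables. This follows from
Lemma~\ref{lem:table} with $k=0$, Lemma~\ref{lem:two-con} and
Lemma~\ref{lem:delta-con}, respectively. So
$2^L\leq G_\Delta(n)\leq A_\Delta(n)$. \qed
\end{proof}

\begin{cor}\label{cor:almost}
There is a constant $\delta>0$ such that the following holds for each
fixed $\varepsilon\in(0,1)$. For all but a fraction $o(1)$ of the numbers
$N<2^L$, a formula with count $N$ has more than
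$2L+(1-\varepsilon)L/\log L$ variables, and a read-twice formula with
count $N$ has more than $2L/\log\rho+\delta L/\log L$ variables.
\end{cor}

\begin{proof}
Let $n$ be the stated number of variables, with $\delta$ small. In both
cases Theorem~\ref{thm:main} gives
$\log A_\Delta(n)\leq L-\Omega(L/\log L)$. \qed
\end{proof}

\section{Cardinality Vectors and Tables}

We now show that Lemma~\ref{lem:table} is optimal for tables of every
shape. For $k=0$ its first term dominates. For $L=1$ its second term
dominates, and the statement becomes an X3SAT analogue of the theorem of
Shannon and Lupanov.

\begin{thm}\label{thm:table}
Fix $\varepsilon\in(0,1)$. Let $k\geq0$ and $L\geq1$ vary in any way such
that $H=2^kL\to\infty$, and put no bound on occurrences. For large $H$,
every $(k,L)$-table can be realised with at most
$2L+(1+\varepsilon)H/\log H$ variables. The fraction of $(k,L)$-tables
which can be realised with at most $2L+(1-\varepsilon)H/\log H$ variables
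tends to $0$.
\end{thm}

\begin{proof}
The first claim is Lemma~\ref{lem:table}. For $k=0$ the second is in
Corollary~\ref{cor:almost}, so let $k\geq1$.

We first discard a fraction $o(1)$ of the $2^H$ tables. Discard the zero
table. Discard the nonzero tables whose entries are all below $2^L/H$.
These exist only if $2^L>H$, and then they form a fraction of at most
$2/H$. Also discard the nonzero tables whose entries have a common
divisor $d>H$. For a given $d<2^L$, the fraction of tables whose first
two entries are multiples of $d$ is at most $(2/d)^2$, and the sum of
these bounds over $d>H$ is at most $4/H$.

Let $t=(1-\varepsilon)H/\log H$, and let a remaining table $f$ be
realised with at most $2L+t$ variables. Apply Lemma~\ref{lem:basic} to
the formula. Then add a product gate with inputs $x_1,x_i$ for each
$i=2,\ldots,k$. The formula still realises $f$. Its clauses remain
independent, because each added clause has a variable which occurs in no
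earlier clause.

Now $x_1,\ldots,x_k$ lie in one basic component $\psi$. It realises
$f/d$, where $d$ is the product of the counts of the other components. As
$f$ was not discarded, $d\leq H$ and $\#\psi\geq2^L/H^2$. For large $H$,
the formula $\psi$ has at most $2L+t+4k\leq3H$ variables. Since
$k\leq\log H$, its waste is at most $t'=t+8\log H$.

The table $f$ is determined by $d$, by $\psi$ up to renaming and
complementing variables, and by the $k$ literals which play the roles of
$x_1,\ldots,x_k$. By Lemma~\ref{lem:few}, the number of such tables is at
most
\[
 H\cdot(6H)^k\cdot(t')^{t'}(2+3H/t')^{O(t')}
 =2^{(1-\varepsilon+o(1))H},
\]
which is a fraction $o(1)$ of all tables. \qed
\end{proof}

\noindent
Suppose that a semi-isolated set of unweighted variables is contracted
into its variable $x$ by the update rule of \cite{HJS20}, with no limit
on the size of the set. The new entries $\vec c(\bar x)$ and $\vec c(x)$
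of the cardinality vector are the two values of the table which the
clauses of the set realise on $x$. The case $k=1$, where $H=2L$,
therefore gives the cost of undoing a contraction.

\begin{cor}
With no bound on occurrences, every pair of $L$-bit numbers arises as
$(\vec c(\bar x),\vec c(x))$ by contracting a semi-isolated set of at
most $2L+(2+o(1))L/\log L$ unweighted variables. Almost all pairs need
$2L+(2-o(1))L/\log L$ variables.
\end{cor}

\section{Conclusions}

We asked which numbers occur as counts of X3SAT formulas with $n$
variables. The number of counts and the first missing count grow at the
same rate, with base $\sqrt2$ in general and base $\sqrt\rho$ for
read-twice formulas. In both constructions, a large and uniform part of
the formula supplies the magnitude of the number, and a part with
$O(n/\log n)$ variables stores its digits. The analysis shows that, for
almost all numbers, neither cost can be avoided.

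Two questions remain open. For read-twice formulas we do not know the
constant in the second term. For a fixed $\Delta\geq3$, our bounds on
$n^{-1}\log A_\Delta(n)$ and $n^{-1}\log G_\Delta(n)$ differ by
$O(1/\Delta^2)$. We have not determined these rates, nor shown that they
converge or are equal.

\begin{thebibliography}{99}

\bibitem{Bra39}
Brauer, A.: On addition chains. Bull. Amer. Math. Soc. 45, 736--739
(1939)

\bibitem{BN65}
Brualdi, R.A., Newman, M.: Some theorems on the permanent. J. Res. Nat.
Bur. Standards 69B, 159--163 (1965)

\bibitem{CFMV15}
Chakraborty, S., Fried, D., Meel, K.S., Vardi, M.Y.: From weighted to
unweighted model counting. In: IJCAI 2015, pp. 689--695 (2015)

\bibitem{CP23}
Chan, S.H., Pak, I.: Computational complexity of counting coincidences.
arXiv:2308.10214 (2023)

\bibitem{CGM25}
Chandran, L.S., Gajjala, R., Meel, K.S.: CNFs and DNFs with exactly $k$
solutions. arXiv:2506.07268 (2025)

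\bibitem{DJB04}
Dahll\"of, V., Jonsson, P., Beigel, R.: Algorithms for four variants of
the exact satisfiability problem. Theoret. Comput. Sci. 320, 373--394
(2004)

\bibitem{Erd60}
Erd\H{o}s, P.: Remarks on number theory III. On addition chains. Acta
Arith. 6, 77--81 (1960)

\bibitem{Gas26}
Gaspers, S.: A refutation of \#ETH via Ring CSPs, and its algorithmic
consequences. arXiv:2612.34699 (2026)

\bibitem{HJS20}
Hoi, G., Jain, S., Stephan, F.: A faster exact algorithm to count X3SAT
solutions. In: CP 2020, pp. 375--391 (2020). Full version:
arXiv:2007.07553

\bibitem{Jai26}
Jain, V.: The size of the spanning-tree spectrum of simple graphs.
arXiv:2605.25088 (2026)

\bibitem{Lup58}
Lupanov, O.B.: A method of circuit synthesis (in Russian). Izv. VUZ
Radiofizika 1, 120--140 (1958)

\bibitem{NPS26}
Neve, M., Pokrovskiy, A., Shapiro, A.: Range of clique counts in graphs.
arXiv:2609.21739 (2026)

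\bibitem{Sch78}
Schaefer, T.J.: The complexity of satisfiability problems. In: STOC 1978,
pp. 216--226 (1978)

\bibitem{Sha49}
Shannon, C.E.: The synthesis of two-terminal switching circuits. Bell
System Tech. J. 28, 59--98 (1949)

\end{thebibliography}

\end{document}
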